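# LIFTED TRAINING OF WIDE NETWORKS ON LINEARLY INDEPENDENT INPUTS: A DEPTH-INDEPENDENT RATE VIA SPECTRAL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lifted methods are meant to free deep networks from vanishing gradients, yet their guarantees either stop at stationarity or start from well-conditioned weights. We show that a spectral-norm constraint removes both restrictions for wide networks. A layer fitted over a spectral ball either matches its targets or passes its residual downward with the largest gain allowed. Consider the squared loss, $n$ linearly independent inputs, hidden widths at least $n$, and an activation with slopes in $[\alpha,1]$. Constrain every layer but the first to a ball of radius $g\ge 2/\alpha$. Then each sweep of full-batch block coordinate descent divides the Fenchel-Young objective by at least $1+\alpha^2/48$. This holds from every feasible initialization, including zero, whatever the depth $L$ and the conditioning of the data. For fixed $\alpha$, $g$ and initial objective, the training loss of the network itself falls below $\varepsilon$ in $O(L+\log(1/\varepsilon))$ sweeps. Sigmoid and tanh are covered with a forward-pass start and a large enough fixed penalty, $\alpha$ being the smallest slope near the initial preactivations. The result includes initializations from which Euclidean local descent on the original loss needs exponentially many steps in $L$.

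## 1 INTRODUCTION

The error signal that backpropagation delivers to a layer is a product of the Jacobians above it. Unless the weights are tuned, this product shrinks or grows exponentially with depth (Bengio et al., 1994; Glorot & Bengio, 2010). Gradient descent can then take exponential time, even on linear networks (Shamir, 2019; Hu et al., 2020).

*Lifted* methods promote the activations to variables and penalize the mismatch between consecutive layers (Carreira-Perpiñán & Wang, 2014; Taylor et al., 2016). With Fenchel-Young penalties, each block subproblem is convex (Gu et al., 2020; Wang & Benning, 2023). The recent LIFTY method adds explicit block updates and allows convex weight regularizers (Anonymous, 2026). No product of Jacobians appears in these updates. This alone does not remove the difficulty, since a residual must still cross the layers one at a time and can be attenuated at each crossing.

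We show that one convex regularizer, the indicator of a spectral ball, prevents the attenuation. Suppose that a layer with linearly independent inputs is fitted by least squares subject to $\|W\|_2\le\rho$. Its residual $E$ then satisfies

$$\|W^\top E\|=\rho\,\|E\|.$$

The identity is exact, however small or ill-conditioned the inputs are. On the error it has to transmit, the layer acts as a scaled isometry. The optimization thus produces, at every iteration, the property that careful initializations are designed to provide at the start.

Table 1: Guarantees for lifted training of deep nonlinear networks.

| Work | Initial weights | Further conditions | Conclusion |
|---|---|---|---|
| Zeng et al. (2019) | arbitrary | regularity, Kurdyka–Łojasiewicz | critical point |
| Anonymous (2026) | arbitrary | bounded iterates, descent hypothesis, no regularizer | stationary point |
| Akiyama (2025) | well conditioned | independent inputs | global minimum |
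| This paper | arbitrary in the balls | independent inputs, width $\ge n$, slopes $\ge\alpha$ | global minimum, depth-independent rate |

For the squared loss, linearly independent inputs and hidden widths at least $n$, we make two contributions.

- **Global linear convergence at fixed penalties.** For slopes in $[\alpha,1]$ and large enough radii, block coordinate descent contracts the lifted objective by a factor depending only on $\alpha$, from every feasible starting point (Theorem 1). The loss of the network tends to zero at the same rate. With a forward-pass start and a large enough penalty, the slope bound is needed only near the initial preactivations, which covers sigmoid and tanh (Theorem 2).
- **A proof that lifting removes the plateau caused by depth.** Under the same global slope bound and radii, every feasible point admits a move of size $O(t)$ that removes a fraction $\Omega(\alpha^2t^2)$ of the lifted objective (Theorem 3). Near contractive weights, the original loss can allow only an exponentially small decrease (Proposition 3).

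These are results about optimization in the interpolation regime, and they say nothing about test error. Proofs are in Appendix C.

**Notations.** We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_2$ for the spectral norm and $X^\dagger$ for the pseudo-inverse. The norm of a collection of matrices is the Euclidean norm of all their entries. Layer $l$ has input $X_l\in\mathbb R^{n_l\times n}$, with one column per sample, and weights $W_l\in\mathbb R^{n_{l+1}\times n_l}$. There are $L\ge2$ layers and no trainable biases.

## 2 RELATED WORK ON LIFTED TRAINING

Given inputs $X_1$ and labels $Y$, the original problem is

$$\operatorname*{minimize}_{W}\ \mathcal L(W):=\tfrac12\big\|W_L\,\sigma\big(W_{L-1}\cdots\sigma(W_1X_1)\big)-Y\big\|^2. \tag{1}$$

Most analyses of lifted versions of (1) establish stationarity. Zeng et al. (2019) prove that block coordinate descent converges to a critical point of a penalized objective. Anonymous (2026) proves that limit points of LIFTY are stationary for (1). That result assumes bounded iterates, no regularizer, and an inequality between the lifted and original objectives along the trajectory. The regularized case is left open there.

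The closest global result is due to Akiyama (2025). For linearly independent inputs and strictly increasing activations, a block coordinate method reaches arbitrarily small loss. It passes residuals down to the first layer, which absorbs them, and we use the same route. In that work the route is open because the singular values of the weights are controlled at initialization. Here the initial weights may be singular or zero.

Gradient descent on (1) also converges globally for wide networks, under prescribed initializations (Du et al., 2019; Allen-Zhu et al., 2019; Nguyen & Mondelli, 2020). Regarding landscapes, Nguyen (2019) constructs non-increasing paths for wide networks, using moves that leave the outputs on the data unchanged. Innocenti et al. (2024) show that the quadratic lifting used in predictive coding turns certain degenerate saddles of linear networks into strict ones. Neither gives a convergence rate. Error signals in predictive coding are in fact known to decay with depth (Goemaere et al., 2025; Mohammadi & Ororbia, 2026).

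Three other ideas enter our argument. Isometric layers are known to help gradient propagation (Saxe et al., 2014), in particular under norm constraints (Anil et al., 2019). The optimality condition on a spectral ball is classical (Watson, 1992). A chain of equations with uniform expansion is well conditioned whatever its length, a principle familiar from multiple shooting (Ascher et al., 1995). To our knowledge, it has not been observed that the constrained weight update supplies this expansion by itself.

## 3 SPECTRALLY CONSTRAINED LIFTED TRAINING

**Assumption 1 (Activation function).** There is $\alpha\in(0,1]$ such that $\alpha(t-s)\le\sigma(t)-\sigma(s)\le t-s$ for all $s\le t$.

Leaky ReLU satisfies this assumption. Theorem 2 relaxes it to cover saturating activations.

**Assumption 2 (Data and widths).** The input $X_1$ has full column rank $n$, and $n_l\ge n$ for $2\le l\le L$.

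Arbitrary distinct inputs satisfy the rank condition after one fixed, generic sigmoid or tanh layer (Remark 3).

Let $\psi^*$ be a primitive of $\sigma$ and $\psi$ its convex conjugate. Write $\Psi^*$ and $\Psi$ for their entrywise sums. The Fenchel-Young gap is

$$B(Z,X)=\Psi^*(Z)+\Psi(X)-\langle Z,X\rangle\ge0,$$

and it vanishes exactly when $X=\sigma(Z)$. For $l<L$ put $\sigma_l=\sigma$ and $B_l=B$. For the output layer put $\sigma_L=\mathrm{id}$, $B_L(Z,X)=\frac12\|Z-X\|^2$ and $X_{L+1}=Y$. The *residual* of layer $l$ is

$$R_l=\sigma_l(W_lX_l)-X_{l+1}.$$

**Definition 1 (Constrained Fenchel-Young training).** Fix penalties $\mu_1,\dots,\mu_{L-1}>0$, set $\mu_L=1$, and fix a *gain* $g>0$. Solve

$$\operatorname*{minimize}_{W,\,X_2,\dots,X_L}\ \mathcal F:=\sum_{l=1}^L\mu_lB_l(W_lX_l,X_{l+1})\quad\text{s.t.}\quad\|W_l\|_2\le\rho_l:=g\sqrt{\mu_{l-1}/\mu_l},\quad 2\le l\le L. \tag{2}$$

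This is the objective of Anonymous (2026), with indicators of spectral balls as regularizers. The first layer is unconstrained. The simplest choice is $\mu_l=1$ and $\rho_l=g$. Depth will enter only through

$$K=\sum_{j=0}^{L-1}(g\alpha)^{-j},\qquad \Gamma=\sum_{j=0}^{L-1}g^{2j}. \tag{3}$$

The constraints first tie the lifted objective to the original one.

**Lemma 1 (Control of the original loss).** If $\sigma$ is strictly increasing and 1-Lipschitz, then $\mathcal L(W)\le\Gamma\,\mathcal F(W,X)$ at every feasible point with activations in the range of $\sigma$.

Their second effect is the central one.

**Lemma 2 (Fit or transmit).** Let $W$ minimize $\|WX-T\|$ subject to $\|W\|_2\le\rho$, and let $E=WX-T$. Then

$$(\rho^2I-WW^\top)EX^\top=0.$$

In particular, if $X$ has full column rank, then $\|W^\top E\|=\rho\|E\|$.

When $X$ loses rank, the minimizer is undetermined on more input directions. These free directions can be used to restore the identity.

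**Lemma 3 (Completion).** Let $X\in\mathbb R^{m\times n}$, let $\|W\|_2\le\rho$, and let $E$ have the shape of $WX$. Put

$$V=WXX^\dagger,\qquad D=(\rho^2I-VV^\top)^{1/2},\qquad p=\operatorname{rank}(DE),$$

and suppose that $p\le m-\operatorname{rank}X$. Choose $Q$ and $U$, each with $p$ orthonormal columns, such that $Q$ spans the range of $DE$ and $U^\top X=0$. Then

$$C(W,E):=V+DQU^\top$$

satisfies $CX=WX$, $\|C\|_2\le\rho$ and $\|C^\top E\|=\rho\|E\|$. The condition on $p$ holds in each of two cases:

- (a) $m\ge n$, and $W$ and $E$ are as in Lemma 2;
- (b) $m\ge2n$.

**Remark 1.** The choice of norm matters. Over the unit Frobenius ball, take $X=\operatorname{diag}(1,\eta)$ and $T=I$. As $\eta\to0$, the minimizer tends to $\operatorname{diag}(1,0)$. Hence $\|E\|\to1$ while $W^\top E\to0$, and the residual is neither fitted nor transmitted.

## 4 BACKPROPAGATION-FREE ALGORITHMIC SOLUTION

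We perform one step per block, using the block updates of Anonymous (2026). The completion of Lemma 3 is the only new operation.

### 4.1 UPDATING THE WEIGHTS

The first layer takes a preconditioned gradient step:

$$W_1^+=W_1-R_1X_1^\dagger. \tag{4}$$

For $l\ge2$, either of two variants may be used.

*Variant A (preconditioned step).* Choose

$$W_l^+\in\operatorname*{arg\,min}_{\|W\|_2\le\rho_l}\ \|(W-W_l)X_l+R_l\|^2. \tag{5}$$

This is the preconditioned proximal step of LIFTY without damping. If $X_l$ has full column rank, any minimizer will do. Otherwise, take a minimizer $W$ and select $C(W,E)$, where $E=(W-W_l)X_l+R_l$. By Lemma 3, this is again a minimizer.

*Variant B (closed form, for $n_l\ge2n$).* Let $\Pi$ clip singular values at $\rho_l$, and set

$$W'=\Pi\big(W_l-R_lX_l^\top/\|X_l\|_2^2\big),\qquad W_l^+=C\big(W',\ \sigma_l(W'X_l)-X_{l+1}\big), \tag{6}$$

with $W'=W_l$ if $X_l=0$.

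Variant A requires solving a convex program. Variant B needs only a fixed number of matrix products and singular value decompositions.

**Proposition 1 ($W_l$-update).** Suppose that Assumptions 1 and 2 hold and that the weights are feasible. The update of layer $l$ preserves feasibility and lowers $B_l$ by an amount $a_l^2/2$, with $a_l\ge0$. The new residuals satisfy

$$\|R_1^+\|\le a_1,\qquad \rho_l\|R_l^+\|\le\|(W_l^+)^\top R_l^+\|+2\rho_la_l\quad(l\ge2). \tag{7}$$

### 4.2 UPDATING THE ACTIVATIONS

We store $S_l=\sigma^{-1}(X_l)$, so that $\sigma$ is never inverted during training. For $2\le l\le L$, set

$$G_l=S_l-W_{l-1}X_{l-1}+\frac{\mu_l}{\mu_{l-1}}W_l^\top R_l,\qquad S_l^+=S_l-\frac{G_l}{1+g^2},\qquad X_l^+=\sigma(S_l^+). \tag{8}$$

This is the mirror step of LIFTY, with $\|W_l\|_2$ replaced by its bound $\rho_l$.

**Proposition 2 ($X_l$-update).** Under Assumption 1 and with feasible weights, update (8) lowers $\mathcal F$ by at least $\frac{\alpha}{2}(1+g^2)\,\mu_{l-1}\|S_l^+-S_l\|^2$.

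### 4.3 THE BLOCK-COORDINATE SCHEME

**Algorithm 1** Spectrally constrained Fenchel-Young training

**Require:** data $(X_1,Y)$, feasible weights, and activations $X_l=\sigma(S_l)$ for $2\le l\le L$.

1. **repeat**
2. Update $W_1$ by (4), and $W_2,\dots,W_L$ by (5) or (6).
3. Update each of $X_2,\dots,X_L$ once by (8), in any order, using current values.
4. **until** convergence

We call one iteration a *sweep*. The weight updates are independent of one another, as are the activation updates of layers of equal parity. A sweep therefore takes three layer-parallel rounds.

Unlike the warm-start version of LIFTY, the algorithm is full-batch and keeps its activations between sweeps. Since $n_l\ge n$, they occupy no more memory than the weights.

## 5 CONVERGENCE GUARANTEES

Write $\mathcal F^{(k)}$ for the objective after $k$ sweeps. All updates are assumed exact.

**Theorem 1 (Global linear convergence).** *Under Assumptions 1 and 2, let $g\ge1$. From every feasible initialization, Algorithm 1 satisfies*

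$$\mathcal F^{(k+1)}\le q\,\mathcal F^{(k)},\qquad \mathcal L(W^{(k)})\le\Gamma q^k\mathcal F^{(0)},\qquad q=\Big(1+\frac{\alpha^2}{12K^2}\Big)^{-1}. \tag{9}$$

*The weights are bounded and the activations converge. Every limit point satisfies the forward-pass equations and has $\mathcal L=0$.*

The factor $q$ does not involve the widths, the sample size, the data or the initial point. Two choices of gain are of particular interest.

**Corollary 1.** *In the setting of Theorem 1:*

1. *If $g\ge2/\alpha$, then $q\le(1+\alpha^2/48)^{-1}$ at every depth. Moreover $\mathcal L(W^{(k)})\le\varepsilon$ as soon as*
$$k\ge49\,\alpha^{-2}\big(2L\log g+\log(\mathcal F^{(0)}/\varepsilon)\big).$$
2. *If $g=1$ and $\alpha\ge1-1/L$, then $O\big(L^2\log(L\mathcal F^{(0)}/\varepsilon)\big)$ sweeps suffice.*

In the first case, any initial weights become feasible once $g$ is large enough, at a cost logarithmic in $g$.

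**Remark 2.** Any prescribed radii can be enforced by choosing $\mu_{l-1}=\mu_l\rho_l^2/g^2$. Unit radii give a geometric penalty schedule, of the kind LIFTY uses in practice. Under Assumptions 1 and 2, fixed penalties therefore yield global minimizers of the constrained original problem, with no penalty continuation.

We now turn to activations whose slope tends to zero at infinity.

**Theorem 2 (Saturating activations).** *Let Assumption 2 hold, and let $\sigma$ be strictly increasing and 1-Lipschitz. Initialize the activations by a forward pass, and put $\mathcal L_0=\mathcal L(W^{(0)})$. Suppose that the inequality of Assumption 1 holds on a closed interval $I$ containing the $r$-neighborhood of every initial hidden preactivation, for some $r>0$. Choose $g\ge1$ and*

$$\mu_1=\dots=\mu_{L-1}=\mu\ \ge\ \frac{100K^2\mathcal L_0}{\alpha^3r^2} \tag{10}$$

*such that $W^{(0)}$ is feasible. Then all conclusions of Theorem 1 and Corollary 1 hold, with $\mathcal F^{(0)}=\mathcal L_0$.*

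**Corollary 2.** *Let Assumption 2 hold, with forward-pass initialization and equal hidden penalties $\mu$.*

1. *Let $\sigma$ be continuously differentiable with $0<\sigma'\le1$, as are sigmoid and tanh. Let $W^{(0)}$ be arbitrary, with hidden preactivations in $[-M,M]$. Set*
$$\alpha=\min_{|t|\le M+1}\sigma'(t),\qquad g=\max\Big\{\frac2\alpha,\ \max_{l\ge2}\|W_l^{(0)}\|_2\Big\},\qquad \mu=\max\Big\{1,\ \frac{400\mathcal L_0}{\alpha^3}\Big\}.$$
*Then the first conclusion of Corollary 1 holds.*
2. *Let $\sigma=\tanh$. Suppose that $\|W_l^{(0)}\|_2\le1$ for $l\ge2$ and that the columns of $W_1^{(0)}X_1$ have norm at most $1/(2\sqrt L)$. Set $g=1$ and $\mu=\max\{1,24000L^3\mathcal L_0\}$. Then $\mathcal L\le\varepsilon$ after $O(L^2\log(L\mathcal L_0/\varepsilon))$ sweeps. Throughout training, the Lipschitz constant of the network is at most*
$$\sqrt\mu\,\|W_1^{(0)}\|_2+O\big(L\sqrt{\mathcal L_0}\,\|X_1^\dagger\|_2\big).$$

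## 6 COMPARISON WITH BACKPROPAGATION

The rate reflects a property of the lifted landscape that holds at all small scales.

**Theorem 3 (No plateau after lifting).** *Under Assumptions 1 and 2, let $g\ge1$ and $\mu_l=1$ for all $l$. Let $(W,X)$ be feasible with objective value $\mathcal F$, and let $t\in(0,1]$. There is a feasible $(W',X')$ such that*

$$\|W_l'-W_l\|_2\le2gt\quad(l\ge2),\qquad \|W_1'-W_1\|\le t\sqrt{2\mathcal F}\,\|X_1^\dagger\|_2,\qquad \|X'-X\|\le t\sqrt{\mathcal F},$$

*and*

$$\mathcal F(W',X')\le\Big(1-\frac{\alpha^2t^2}{128K^2}\Big)\mathcal F.$$

*In particular, every local minimizer of (2) has $\mathcal F=0$.*

The original loss has no such property. The next statement is a version of the classical vanishing-gradient argument (Bengio et al., 1994; Shamir, 2019), included for comparison.

**Proposition 3 (Plateau of the original loss).** Let $\sigma$ be $L_\sigma$-Lipschitz with $L_\sigma\le1$, and let the columns of $Y$ sum to zero. Suppose that $W_L^{(0)}=0$ and $L_\sigma\|W_l^{(0)}\|_2\le3/4$ for $l\ge2$. Put

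$$\zeta=(7/8)^{L-1}\big(1+\|W_1^{(0)}\|_2\big)\|X_1\|\,\|Y\|.$$

Then $\mathcal L(W)\ge\mathcal L_0-\zeta$ whenever $\|W_l-W_l^{(0)}\|_2\le1/8$ for all $l$. Furthermore, consider any sequence starting at $W^{(0)}$ that satisfies, for some $\kappa>0$,

$$\|W^{(k+1)}-W^{(k)}\|\le\tfrac1{16},\qquad \mathcal L(W^{(k+1)})\le\mathcal L(W^{(k)})-\kappa\|W^{(k+1)}-W^{(k)}\|^2.$$

It has $\mathcal L(W^{(k)})\ge\mathcal L_0-\zeta$ for all $k\le\kappa/(256\zeta)$.

This covers gradient descent with an Armijo rule, bounded step sizes and capped steps, with or without projection onto the balls. It does not cover preconditioned methods.

Proposition 3 and the second part of Corollary 2 apply together to tanh networks with small initial weights and a zero output layer. From the same start and under the same constraints, these descent methods need $e^{\Omega(L)}$ steps to halve the loss. Algorithm 1 needs $O(L^2\log L)$ sweeps. Remark 4 gives the analogous comparison for sigmoid networks with Gaussian hidden weights.

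## 7 CONCLUSION

A spectral constraint makes each layer of a wide lifted network either remove its residual or transmit it at full gain. For linearly independent inputs and slopes bounded below, this gives global linear convergence from every feasible starting point. With large enough radii, the rate does not depend on depth.

The result has several limits. The widths must be at least the sample size and the first layer is unconstrained. An interpolating network is easy to write down in this regime, so the content lies in the behavior of a layerwise descent method. When $g>1$, the network obtained may be exponentially sensitive to its input, and we count sweeps in exact arithmetic. Plain ReLU with inactive units, mini-batches and generalization remain open.

## REPRODUCIBILITY STATEMENT

The paper reports no experiments. Algorithm 1 is specified by (4)–(6) and (8), and all proofs appear below.

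## A MATHEMATICAL FACTS AND REMINDERS

For scalars $z$ and $s$, the gap between $z$ and $\sigma(s)$ equals $\int_s^z e(t)\,dt$, where $e(t)=\sigma(t)-\sigma(s)$. We also have $\frac12e(z)^2=\int_s^z e(t)e'(t)\,dt$. Under Assumption 1, $\alpha\le e'\le1$ almost everywhere. Hence, for $X=\sigma(S)$ and $R=\sigma(Z)-X$,

$$\tfrac12\|R\|^2\le B(Z,X)\le\tfrac1{2\alpha}\|R\|^2,\qquad B(Z,X)\ge\tfrac\alpha2\|Z-S\|^2,\qquad \|Z-S\|\le\tfrac1\alpha\|R\|. \tag{11}$$

The gap is convex in $Z$, with 1-Lipschitz gradient $R$. Therefore

$$B(Z+A,X)\le B(Z,X)+\langle R,A\rangle+\tfrac12\|A\|^2. \tag{12}$$

Neither (12) nor the first inequality of (11) uses the lower slope bound. All these inequalities also hold for the output layer.

Finally, let $X=\sigma(S)$ and $X'=\sigma(S')$. The equality $\Psi^*(S)+\Psi(X)=\langle S,X\rangle$ and its analogue for $(S',X')$ give

$$B(Z,X')-B(Z,X)=\langle S-Z,X'-X\rangle+B(S,X'), \tag{13}$$

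$$B(S,X')+B(S',X)=\langle S'-S,X'-X\rangle. \tag{14}$$

## B ADDITIONAL DISCUSSIONS

**Remark 3 (Arbitrary distinct inputs).** Let $x_1,\dots,x_n$ be distinct points in any dimension, and let $\sigma$ be real-analytic and not a polynomial. The functions $x\mapsto\sigma(w^\top x+b)$ span a dense subspace of the continuous functions on any compact set (Leshno et al., 1993). So the vectors $(\sigma(w^\top x_i+b))_{i\le n}$ span $\mathbb R^n$. For a layer of width at least $n$, some $n\times n$ minor of its output is then a nonzero analytic function of its parameters. The output thus has full column rank for almost all parameters. Keeping this layer fixed and using its output as $X_1$ gives the rank condition. Its conditioning does not affect $q$.

**Remark 4 (Sigmoid networks with Gaussian weights).** Take hidden width $m\ge n$, centered labels, and linearly independent inputs of squared norm at most $n_1$. Let $W_L^{(0)}=0$, and give the other $W_l^{(0)}$ independent $\mathcal N(0,1/n_l)$ entries.

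Each square layer has spectral norm at most 3 with probability at least $1-e^{-m/2}$ (Davidson & Szarek, 2001). Since $L_\sigma=1/4$, Proposition 3 applies with probability at least $1-Le^{-m/2}$.

Given the preceding layers, each preactivation is a centered Gaussian of variance at most 1. So, except on a further event of probability $\delta$, we may take $M=\sqrt{2\log(2mnL/\delta)}$ in Corollary 2. Then $\alpha\ge e^{-M-1}/4$. For fixed $\delta$, Algorithm 1 needs at most $(mnL)^{o(1)}\big(L+\log(\mathcal L_0/\varepsilon)\big)$ sweeps.

**Remark 5 (The gain cannot be below one).** Let Assumptions 1 and 2 hold with $\sigma(0)=0$, $Y\ne0$, $\mu_l=1$ and $g<1$. Start from zero, so that $\mathcal F^{(0)}=\frac12\|Y\|^2$. Proposition 2 and the Cauchy–Schwarz inequality give $\|S_2^{(k)}\|\le\sqrt{k/\alpha}\,\|Y\|$. By (11),

$$\|W_1^{(k)}X_1\|\le(\sqrt k+1)\|Y\|/\sqrt\alpha.$$

Dividing the loss by four requires an output of norm at least $\|Y\|/2$, hence $g^{L-1}\|W_1^{(k)}X_1\|\ge\|Y\|/2$. This forces $\sqrt k+1\ge\frac12\sqrt\alpha\,g^{-(L-1)}$, which is exponential in $L$.

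**Remark 6 (The width).** If $Y$ has rank $n$, zero loss requires $n_L\ge n$. A common hidden width below $n$ is therefore impossible for general labels.

## C PROOFS

### C.1 REDUCTION TO UNIT PENALTIES

Set $\mu_0=1$ and change variables by

$$\tilde X_l=\sqrt{\mu_{l-1}}\,X_l,\quad \tilde S_l=\sqrt{\mu_{l-1}}\,S_l,\quad \tilde W_l=\sqrt{\mu_l/\mu_{l-1}}\,W_l,\quad \tilde\sigma_l(z)=\sqrt{\mu_l}\,\sigma_l(z/\sqrt{\mu_l}).$$

Then $\tilde R_l=\sqrt{\mu_l}R_l$ and $\tilde B_l=\mu_lB_l$, and every radius becomes $g$. The slope bounds, the network function and $\mathcal F$ are unchanged. Updates (4)–(6) and (8) commute with this change.

In Sections C.2–C.5 we therefore take $\mu_l=1$ and $\rho_l=g$, and allow the activation to depend on the layer.

### C.2 CONSTRAINED TRAINING PROOFS

*Proof of Lemma 1.* Let $P_1=X_1$ and $P_{l+1}=\sigma_l(W_lP_l)$ be the forward pass. Then $\|P_2-X_2\|=\|R_1\|$. For $l\ge2$,

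$$\|P_{l+1}-X_{l+1}\|\le g\|P_l-X_l\|+\|R_l\|.$$

Thus $\|P_{L+1}-Y\|\le\sum_lg^{L-l}\|R_l\|$. The Cauchy–Schwarz inequality and (11) give $\mathcal L\le\frac\Gamma2\sum_l\|R_l\|^2\le\Gamma\mathcal F$. ∎

*Proof of Lemma 2.* Let $N=-EX^\top$, with compact singular value decomposition $N=\sum_is_iu_iv_i^\top$ and $s_i>0$. By first-order optimality, $W$ maximizes $\langle N,\cdot\rangle$ over the ball. Comparing with the feasible matrix $\rho\sum_iu_iv_i^\top$ gives

$$\sum_is_i\,u_i^\top Wv_i\ge\rho\sum_is_i.$$

Each $u_i^\top Wv_i$ is at most $\rho$, so each equals $\rho$. Equality in the Cauchy–Schwarz inequality yields $Wv_i=\rho u_i$ and $W^\top u_i=\rho v_i$. Hence $WW^\top N=\rho^2N$, which is the first claim.

If $X$ has full column rank, then $X^\top$ has a right inverse, so $WW^\top E=\rho^2E$. Taking the inner product with $E$ gives the second claim. ∎

*Proof of Lemma 3.* Since $XX^\dagger$ is the orthogonal projector onto the range of $X$, we have $\|V\|_2\le\rho$, $VX=WX$ and $VU=0$. Therefore $CX=WX$ and

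$$CC^\top=VV^\top+DQQ^\top D=\rho^2I-D(I-QQ^\top)D\preceq\rho^2I.$$

As $(I-QQ^\top)DE=0$, we obtain $CC^\top E=\rho^2E$.

In case (a), $V$ is also a minimizer, with the same residual $E$. Lemma 2 applied to $V$ gives $D^2EX^\top=0$, and so $DEX^\top=0$. The rows of $DE$ lie in $\ker X$, whence $p\le n-\operatorname{rank}X\le m-\operatorname{rank}X$.

In case (b), $p\le n\le m-\operatorname{rank}X$. ∎

### C.3 UPDATING RULE OF WEIGHTS

*Proof of Proposition 1.* Feasibility follows from the definitions and Lemma 3. For updates (4) and (5), put

$$Z=W_lX_l,\qquad A_l=(W_l^+-W_l)X_l,\qquad E=A_l+R_l.$$

For $l=1$, the identity $X_1^\dagger X_1=I$ gives $E=0$. For $l\ge2$, optimality of $W_l^+$ against the feasible point $W_l$ gives $\langle E,A_l\rangle\le0$. In both cases $\langle R_l,A_l\rangle\le-\|A_l\|^2$. By (12), the gap decreases by at least $\frac12\|A_l\|^2$. Thus

$$\|A_l\|\le a_l. \tag{15}$$

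Since the slopes of $\sigma_l$ lie in $[0,1]$,

$$\|R_l^+-E\|=\|\sigma_l(Z+A_l)-\sigma_l(Z)-A_l\|\le a_l.$$

For $l=1$ this is (7). For $l\ge2$, Lemma 2 or Lemma 3(a) gives $\|(W_l^+)^\top E\|=g\|E\|$. Hence

$$g\|R_l^+\|\le g\|E\|+ga_l=\|(W_l^+)^\top E\|+ga_l\le\|(W_l^+)^\top R_l^+\|+2ga_l.$$

For update (6), $W'$ is a projected gradient step whose step size is the inverse of the smoothness bound $\|X_l\|_2^2$. It does not increase the gap. By Lemma 3(b), the completion leaves the gap and the residual unchanged, and gives $\|(W_l^+)^\top R_l^+\|=g\|R_l^+\|$. This implies (7). ∎

### C.4 UPDATING RULE OF ACTIVATIONS

*Proof of Proposition 2.* Only $B_{l-1}$ and $B_l$ depend on $X_l$. Apply (13) to the first and (12) to the second. With $H=X_l^+-X_l$, the change in $\mathcal F$ is at most

$$\langle G_l,H\rangle+B_{l-1}(S_l,X_l^+)+\tfrac{g^2}2\|H\|^2\le\langle G_l,H\rangle+(1+g^2)B_{l-1}(S_l,X_l^+),$$

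where we used the first inequality of (11).

Now $G_l=-(1+g^2)(S_l^+-S_l)$. By (14), the right-hand side equals $-(1+g^2)B_{l-1}(S_l^+,X_l)$. By (11), this is at most $-\frac\alpha2(1+g^2)\|S_l^+-S_l\|^2$. ∎

### C.5 GLOBAL CONVERGENCE

*Proof of Theorem 1.* Consider one sweep from $(W,X)$ to $(W^+,X^+)$, and let $\Delta$ be the decrease of $\mathcal F$. Put $a^2=\sum_la_l^2$ and $s^2=\sum_l\|S_l^+-S_l\|^2$. Propositions 1 and 2 give

$$\Delta\ge\tfrac12a^2+\tfrac\alpha2(1+g^2)s^2. \tag{16}$$

In Steps 1–3, $R_l^+$ and $G_l$ are evaluated at the intermediate point $(W^+,X)$. We set $G_1=0$.

**Step 1 – Each residual is controlled by the one below.** For $l\ge2$, the definition of $G_l$ and (11) give

$$\|(W_l^+)^\top R_l^+\|\le\|G_l\|+\|S_l-W_{l-1}^+X_{l-1}\|\le\|G_l\|+\tfrac1\alpha\|R_{l-1}^+\|.$$

Together with (7), and with $R_0^+=0$, this yields

$$\|R_l^+\|\le\frac{\|R_{l-1}^+\|}{g\alpha}+b_l,\qquad b_l:=\frac{\|G_l\|}{g}+2a_l,\qquad 1\le l\le L.$$

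Hence $\|R_l^+\|\le\sum_{j=0}^{l-1}(g\alpha)^{-j}b_{l-j}$. Shifting the sequence $(b_l)$ does not increase its Euclidean norm. The triangle inequality therefore gives

$$\|R^+\|\le K\big(\|G\|/g+2a\big). \tag{17}$$

**Step 2 – The gradients are controlled by the steps taken.** Let $\hat G_l$ be the value actually used when $X_l$ is updated. Then $\|\hat G_l\|=(1+g^2)\|S_l^+-S_l\|$. It differs from $G_l$ only through neighbors that have already moved, so

$$\|\hat G_l-G_l\|\le g\|X_{l-1}^+-X_{l-1}\|+g\|X_{l+1}^+-X_{l+1}\|.$$

The unconstrained matrix $W_1^+$ plays no role here, because $X_1$ is fixed. Since the activations are 1-Lipschitz,

$$\|G\|\le(1+g^2+2g)s=(1+g)^2s. \tag{18}$$

**Step 3 – Chaining the inequalities.** For $g\ge1$ we have $(1+g)^2\le4g^2$ and $(1+g)^2\le2(1+g^2)$. By (16) and the Cauchy–Schwarz inequality,

$$\Big(\frac{(1+g)^2}{g}s+2a\Big)^2\le\Big(\frac{2(1+g)^4}{\alpha g^2(1+g^2)}+8\Big)\Delta\le\frac{24}\alpha\Delta.$$

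Combining this with (11), (17) and (18),

$$\mathcal F(W^+,X^+)\le\mathcal F(W^+,X)\le\frac{\|R^+\|^2}{2\alpha}\le\frac{12K^2}{\alpha^2}\Delta.$$

Since $\Delta=\mathcal F(W,X)-\mathcal F(W^+,X^+)$, this is the contraction in (9). Lemma 1 gives the bound on $\mathcal L$.

**Step 4 – Finite length and limit points.** Index $s$ and $\Delta$ by the sweep. We have shown that $\Delta_k\ge(1-q)\mathcal F^{(k)}$. Whenever $\mathcal F^{(k)}>0$, it follows that

$$\sqrt{\Delta_k}\le\frac{\Delta_k}{\sqrt{(1-q)\mathcal F^{(k)}}}\le\frac{2\big(\sqrt{\mathcal F^{(k)}}-\sqrt{\mathcal F^{(k+1)}}\big)}{\sqrt{1-q}}.$$

If $\mathcal F^{(k)}=0$, then $\Delta_k=0$. Moreover $s_k\le\sqrt{\Delta_k/\alpha}$ by (16), and $1/(1-q)\le13K^2/\alpha^2$. Summing over $k$,

$$\sum_ks_k\le8K\alpha^{-3/2}\sqrt{\mathcal F^{(0)}}. \tag{19}$$

So $S_l^{(k)}$ and $X_l^{(k)}$ converge. By (11), $W_1^{(k)}X_1$ converges as well. Update (4) implies

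$$W_1^{(k)}-W_1^{(0)}=\big(W_1^{(k)}X_1-W_1^{(0)}X_1\big)X_1^\dagger, \tag{20}$$

so $W_1^{(k)}$ converges. The other weights lie in compact balls. All residuals tend to zero, so every limit point satisfies the forward-pass equations and has zero loss. ∎

*Proof of Corollary 1.* If $g\ge2/\alpha$, then $K\le2$ and $\Gamma\le g^{2L}$. Also $\log(1+\alpha^2/48)\ge\alpha^2/49$. If $g=1$ and $\alpha\ge1-1/L$, then $\alpha\ge1/2$, $K\le eL$ and $\Gamma=L$. Substitute these bounds in (9). ∎

### C.6 SATURATING ACTIVATIONS

*Proof of Theorem 2.* Let $\bar\sigma$ agree with $\sigma$ on $I$ and continue with slope 1 outside $I$. It satisfies Assumption 1 and gives the same initial state.

Consider any run of Algorithm 1 with $\bar\sigma$. In the original variables, (19) gives

$$\|S_l-S_l^{(0)}\|\le8K\alpha^{-3/2}\sqrt{\mathcal L_0/\mu}$$

at every moment of the run. No block update increases $\mathcal F$. So (11) also gives $\|W_lX_l-S_{l+1}\|\le\sqrt{2\mathcal L_0/(\alpha\mu)}$ for $l<L$, at every moment. By (10),

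$$\max\big\{\|S_{l+1}-S_{l+1}^{(0)}\|,\ \|W_lX_l-S_{l+1}^{(0)}\|\big\}\le10K\alpha^{-3/2}\sqrt{\mathcal L_0/\mu}\le r. \tag{21}$$

The algorithm evaluates the activation only at entries of the matrices $S_{l+1}$ and $W_lX_l$. This includes the intermediate evaluation in (6), since $W'X_l=W_l^+X_l$. By (21), all these entries lie in $I$. By induction over block updates, every run with $\sigma$ is therefore also a run with $\bar\sigma$.

By the integral formula of Appendix A, the two lifted objectives agree along the run. The contraction of $\mathcal F$ and the statements on limit points thus transfer to $\sigma$. The bound on the original loss follows from Lemma 1, applied to $\sigma$ itself. ∎

*Proof of Corollary 2.* For the first part, apply Theorem 2 with $I=[-M-1,M+1]$, $r=1$ and $K\le2$. The initial weights are feasible because $\mu\ge1$.

For the second part, $|\tanh t|\le|t|$ shows that all initial hidden preactivations have modulus at most $r=1/(2\sqrt L)$. On $I=[-2r,2r]$ we have $\tanh'(t)\ge1-t^2\ge1-1/L=:\alpha$. The right-hand side of (10) is then at most $3200e^2L^3\mathcal L_0\le24000L^3\mathcal L_0$, so Theorem 2 applies.

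The radii are 1 for $2\le l<L$ and $\sqrt\mu$ for $l=L$. The Lipschitz constant of the network is thus at most $\sqrt\mu\,\|W_1^{(k)}\|_2$. Since $S_2^{(0)}=W_1^{(0)}X_1$, equations (20) and (21) give

$$\sqrt\mu\,\|W_1^{(k)}-W_1^{(0)}\|_2\le10K\alpha^{-3/2}\sqrt{\mathcal L_0}\,\|X_1^\dagger\|_2.$$

The claim follows from $K\le eL$ and $\alpha\ge1/2$. ∎

### C.7 THE TWO LANDSCAPES

*Proof of Theorem 3.* We may assume $\mathcal F>0$. Let $W^+$ be given by (4) and (5), with $a$ and $A_l$ as above. For $\tau\in[0,1]$, put $W^\tau=(1-\tau)W+\tau W^+$. These weights are feasible. For $\tau\le t$ they satisfy the stated distance bounds, because $\|R_1\|\le\sqrt{2\mathcal F}$. Convexity in the weights gives

$$\mathcal F(W^\tau,X)\le\mathcal F-\tau a^2/2. \tag{22}$$

Let $\lambda=\sqrt{\alpha\mathcal F}/K$. If $a\ge\lambda/8$, then (22) shows that $(W^t,X)$ has the required decrease.

Suppose now that $a<\lambda/8$. Let $R^\tau$ and $G^\tau$ denote the residuals and the activation gradient at $(W^\tau,X)$. We have $\mathcal F(W^+,X)=\mathcal F-a^2/2\ge\mathcal F/2$, so (11) gives $\|R^1\|\ge K\lambda$. By (17),

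$$\|G^1\|\ge g(\lambda-2a).$$

The term $S_l-W_{l-1}^\tau X_{l-1}$ is affine in $\tau$. Therefore

$$G_l^t-(1-t)G_l^0-tG_l^1=(W_l^t)^\top(R_l^t-R_l^0)-t(W_l^+)^\top(R_l^1-R_l^0).$$

The right-hand side has norm at most $2gt\|A_l\|$. Using (15), we obtain

$$\|G^t\|+\|G^0\|\ge tg(\lambda-4a)\ge tg\lambda/2.$$

Hence $\|G^\tau\|\ge\gamma:=tg\lambda/4$ for some $\tau\in\{0,t\}$.

At fixed feasible weights, the activation gradient is Lipschitz in $X$ with constant $1/\alpha+g^2+2g\le\Lambda:=4g^2/\alpha$. From $(W^\tau,X)$, move the activations a distance $\gamma/\Lambda\le t\sqrt{\mathcal F}$ in the direction $-G^\tau$. The objective drops by at least

$$\frac{\gamma^2}{2\Lambda}=\frac{\alpha^2t^2}{128K^2}\mathcal F.$$

By (22), it was at most $\mathcal F$ before this move. Letting $t\to0$ proves the statement on local minimizers. ∎

*Proof of Proposition 3.* In the stated neighborhood, $L_\sigma\|W_l\|_2\le7/8$ for all $l\ge2$. The network $f_W$ therefore has Lipschitz constant at most $(7/8)^{L-1}(1+\|W_1^{(0)}\|_2)$. Let $x_i$ and $y_i$ be the columns of $X_1$ and $Y$. Since the $y_i$ sum to zero,

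$$\sum_i\langle y_i,f_W(x_i)\rangle=\sum_i\langle y_i,f_W(x_i)-f_W(0)\rangle\le\zeta.$$

Expanding the square gives $\mathcal L(W)\ge\frac12\|Y\|^2-\zeta=\mathcal L_0-\zeta$.

For the sequence, let $j$ be the first index with $\|W^{(j)}-W^{(0)}\|>1/16$, if there is one. This distance is at most $1/8$, so the first claim applies to $W^{(j)}$. By the Cauchy–Schwarz inequality and the decrease condition,

$$\frac1{256}<j\sum_{k<j}\|W^{(k+1)}-W^{(k)}\|^2\le\frac{j\zeta}{\kappa}.$$

Thus every iterate with $k\le\kappa/(256\zeta)$ remains in the neighborhood, where the loss is at least $\mathcal L_0-\zeta$. ∎
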